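# A Short Proof of Safraless Synthesis for Positive Epistemic Temporal Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozianu, Dima and Filiot reduce synthesis for the positive fragment of KLTL, the linear temporal logic of knowledge of one agent with perfect recall, to the emptiness of a universal co-Büchi tree automaton. We prove their theorem from the definitions, with one automaton and one structural induction. For a positive formula $\varphi$ and an environment with finite state set $S$, the automaton has at most $4|S|2^{|\varphi|}+1$ states. Erasing auxiliary labels from the trees it accepts gives exactly the strategies that realize $\varphi$. The proof uses no information sets, no rewriting of formulas and no prior translation of LTL into automata. We also show that the theorem has to be read in this way: its literal wording, with an automaton that reads only the actions of the system, is false.

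## 1 Introduction

Model checking starts from a system and asks whether it meets a specification. *Synthesis* starts from the specification alone and asks for a system. For reactive systems specified in linear temporal logic (LTL), the classical algorithm [10] determinizes a Büchi automaton by Safra's construction. Kupferman and Vardi [7] replaced this step by an emptiness test for a *universal co-Büchi tree automaton* (UCT). Practical "Safraless" algorithms solve that test through safety games [5,11].

*Synthesis with epistemic objectives.* When the system sees only part of its environment, requirements often concern what it knows. The logic KLTL expresses them by adding a knowledge operator $K$ to LTL. Van der Meyden and Vardi [8] proved that single-agent KLTL synthesis is 2ExpTime-complete. Bozianu, Dima and Filiot [2] gave a Safraless procedure for the fragment $\mathrm{KLTL}^+$, in which $K$ is never negated. They build a UCT with $O(2^{|S|+|\varphi|})$ states that reads strategies with auxiliary labels. Their main theorem [2, Theorem 2] says that its projection on the actions of the system defines exactly the strategies realizing $\varphi$.

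*Earlier proofs.* The argument of [2] first handles LTL by an information-set construction. It then removes the knowledge operators level by level, builds a chain of tree automata, and relates the levels through a semantics on extended executions.

A shorter route can be assembled from the literature, and it is the closest to ours. Van der Meyden and Wilke [9] reduce synthesis with positive knowledge to synthesis without knowledge. The idea is that the system says what it knows: $K\gamma$ becomes a new output $k_\gamma$, subject to a requirement of the form $\Box(k_\gamma\to\gamma)$. Bloem, Schewe and Khalimov [1] treat universal path quantifiers in the same way. One then translates the resulting LTL formula into a word automaton [12] and takes a product with the environment. This route has three translations, and each of the first two needs its own induction on formulas.

*Contributions.* We show that knowledge does not have to be eliminated first. It fits into the usual LTL tableau as one more base case. The automaton looks for a single execution, marked with false subformulas, that contradicts either the specification or something the system has announced. One direction of the correctness proof is the usual tableau induction. The other takes a counterexample of least knowledge depth, which deals with all nesting levels at once. Only subformulas of $\varphi$ occur, and they are always evaluated in their original semantics. The whole proof is therefore little longer than that of the LTL translation alone, on which both earlier routes depend. It cites no result, and the number of states is linear in $|S|$, where the bound of [2] is exponential.

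The statement needs one correction. Theorem 2 of [2] is worded as if the projection were again a UCT. Proposition 1 shows that in general no UCT over the actions alone accepts exactly the realizing strategies. We prove the theorem with the projection applied to the *language*. This covers every $\mathrm{KLTL}^+$ formula and every strategy, and it is the form that the synthesis procedure uses.

The ingredients are known. Announcements come from [9] and [2], and are related to the sound local propositions of [4]. The temporal tableau rules and the counter are classical [3,12]. Pairs of a state and a set of subformulas appear in [8], and universal branching over hidden information appears in [6,11]. What we add is the direct argument of Lemma 1 and the counterexample.

*Organization of the paper.* Sections 2 and 3 fix the definitions. Section 4 contains the whole proof, and Section 5 the counterexample. The Appendix covers a second convention on the timing of observations, which also occurs in [2].

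## 2 KLTL Realizability and Synthesis

**Environment Model.** An *environment model* $\mathcal M=(\mathcal P,\Sigma_1,\Sigma_2,S,S_0,\Delta_e,\tau)$ consists of

- finite sets $\mathcal P$ of propositions, $\Sigma_1$ of system actions and $\Sigma_2$ of environment actions,
- a finite set $S$ of states, with initial states $S_0\subseteq S$,
- transitions $\Delta_e\subseteq S\times\Sigma_1\times\Sigma_2\times S$ and a labelling $\tau:S\to2^{\mathcal P}$.

We write $s\xrightarrow{a}s'$ if $(s,a,b,s')\in\Delta_e$ for some $b\in\Sigma_2$.

**Observations.** Some propositions are declared *visible*. The *observation* $\mathrm o(s)$ is the class of states that agree with $s$ on the visible propositions, and $\mathcal O$ is the set of observations. For $\rho=s_0s_1\dots\in S^\omega$, let
$$h_i(\rho)=\mathrm o(s_0)\cdots\mathrm o(s_{i-1}),$$
so that $h_0(\rho)=\epsilon$. We write $\rho\sim_i\rho'$ if $h_{i+1}(\rho)=h_{i+1}(\rho')$.

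**Positive Epistemic Linear Temporal Logic.** The formulas of $\mathrm{KLTL}^+$ are
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\Box\varphi\mid\varphi\,\mathcal U\,\varphi\mid K\varphi\qquad(p\in\mathcal P).$$
They are evaluated at a position $i$ of a sequence $\rho=s_0s_1\dots$ belonging to a set $R\subseteq S^\omega$. Literals are evaluated in $\tau(s_i)$. The Boolean and temporal operators have their LTL meaning along $\rho$, and
$$R,\rho,i\models K\gamma\quad\text{iff}\quad R,\rho',i\models\gamma\text{ for all }\rho'\in R\text{ with }\rho'\sim_i\rho.$$
We write $R\models\varphi$ if $R,\rho,0\models\varphi$ for all $\rho\in R$. The *depth* of a formula is its nesting depth of $K$, and $|\varphi|$ is the number of distinct subformulas of $\varphi$.

**Realizability.** A *strategy* is a map $\lambda:\mathcal O^*\to\Sigma_1$. We omit the system's own past actions from the argument of $\lambda$, since the observations determine them. As in [2, Section 2], the *executions* of $\lambda$ are
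$$\mathrm{exec}(\mathcal M,\lambda)=\{\rho=s_0s_1\dots\mid s_0\in S_0\text{ and }s_i\xrightarrow{\lambda(h_i(\rho))}s_{i+1}\text{ for all }i\ge0\}.$$

**Definition 1.** A strategy $\lambda$ *realizes* $\varphi$ in $\mathcal M$ if $\mathrm{exec}(\mathcal M,\lambda)\models\varphi$. The formula is *realizable* in $\mathcal M$ if some strategy realizes it.

*Example 1.* Let $\Sigma_1=\{0,1\}$, $S=\{0,1\}^2$ and $S_0=\{(0,0),(1,0)\}$, with $(x,y)\xrightarrow{a}(x',a)$ for all $x,y,x',a$. The first bit is the value of a visible proposition, so we identify $\mathcal O$ with $\{0,1\}$. The second bit is the value of an invisible proposition $p$. Consider
$$\varphi_{\rm ex}=\Box\,(K{\bigcirc}^3p\ \vee\ K{\bigcirc}^3\neg p).$$
Each sequence $x_0x_1\dots$ of observations belongs to exactly one execution of a strategy $\lambda$. On this execution, ${\bigcirc}^3p$ holds at position $i$ iff $\lambda(x_0\cdots x_{i+1})=1$. The relation $\sim_i$ fixes $x_0\cdots x_i$ and leaves $x_{i+1}$ free. Hence $\lambda$ realizes $\varphi_{\rm ex}$ iff $\lambda(u0)=\lambda(u1)$ for every nonempty word $u$.

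## 3 Automata for Infinite Trees

A *$\Sigma$-labelled $D$-tree* is a map $t:D^*\to\Sigma$. Thus strategies are $\Sigma_1$-labelled $\mathcal O$-trees. A *UCT* $\mathcal T=(\Sigma,Q,q_0,D,\Delta,\alpha)$ has a finite set $Q$ of states, an initial state $q_0$, a transition function $\Delta:Q\times\Sigma\times D\to2^Q$ and final states $\alpha\subseteq Q$.

A *path* of $\mathcal T$ on $t$ is an infinite sequence $(q_0,v_0)(q_1,v_1)\dots$ such that $v_0=\epsilon$ and, for each $i$, there is $d_i\in D$ with
$$v_{i+1}=v_id_i\qquad\text{and}\qquad q_{i+1}\in\Delta(q_i,t(v_i),d_i).$$
The paths are the infinite branches of the usual run tree. A path is *rejecting* if $q_i\in\alpha$ for infinitely many $i$. The language $\mathcal L(\mathcal T)$ is the set of trees on which no path is rejecting.

We allow empty sets of successors. One extra non-final sink state removes them if required.

## 4 Safraless Procedure for Positive KLTL Synthesis

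Fix $\mathcal M$ and a $\mathrm{KLTL}^+$ formula $\varphi$. Let $\Phi$ be the set of subformulas of $\varphi$, and let $\Gamma=\{\gamma\mid K\gamma\in\Phi\}$.

**Sketch of the construction.** After each observation, the system announces some formulas of $\Gamma$ that it claims to know. An opponent follows one execution and marks subformulas as false, justifying each mark by a local rule. The opponent may mark $K\gamma$ whenever $\gamma$ is not announced. The opponent wins by marking $\varphi$ at the start, or by marking a formula at a position where it is announced. The rejecting paths of the automaton will be exactly these wins.

**Annotations and refutations.** An *annotation* is a map $\kappa:\mathcal O^+\to2^\Gamma$. Its *announcement* at position $i$ of $\rho\in S^\omega$ is
$$A_i(\rho)=\kappa(h_{i+1}(\rho)).$$
In particular, $\rho\sim_i\rho'$ implies $A_i(\rho)=A_i(\rho')$. A formula $\theta$ is *promised* at $(\rho,i)$ if $\theta\in A_i(\rho)$, or if $\theta=\varphi$ and $i=0$.

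A *type* is a set $X\subseteq\Phi$ such that $\gamma\in X$ implies $\Box\gamma\in X$ whenever $\Box\gamma\in\Phi$. (This condition serves only to reduce the number of states.) The type $X$ *settles* $\Box\gamma$ if $\Box\gamma\notin X$ or $\gamma\in X$.

For $s\in S$, $A\subseteq\Gamma$ and types $X,X'$, the tuple $(s,A,X,X')$ is *consistent* if every $\psi\in X$ obeys its rule:

| $\psi$ | rule |
|---|---|
| $p$ or $\neg p$ | $\psi$ is false in $\tau(s)$ |
| $K\gamma$ | $\gamma\notin A$ |
| $\beta\wedge\gamma$ | $\beta\in X$ or $\gamma\in X$ |
| $\beta\vee\gamma$ | $\beta\in X$ and $\gamma\in X$ |
| $\bigcirc\gamma$ | $\gamma\in X'$ |
| $\beta\,\mathcal U\,\gamma$ | $\gamma\in X$ and ($\beta\in X$ or $\psi\in X'$) |
| $\Box\gamma$ | $\gamma\in X$ or $\psi\in X'$ |

**Definition 2.** A sequence $\rho=s_0s_1\dots\in S^\omega$ *refutes* $\kappa$ if there are types $X_0,X_1,\dots$ such that

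- (R1) $(s_i,A_i(\rho),X_i,X_{i+1})$ is consistent for every $i$;
- (R2) every $\Box\gamma\in\Phi$ is settled by $X_i$ for infinitely many $i$;
- (R3) for some $i$, the type $X_i$ contains a formula promised at $(\rho,i)$.

Whether $\rho$ refutes $\kappa$ does not depend on any other execution. The next lemma therefore turns the specification into a condition that can be checked one execution at a time.

**Lemma 1.** *For every $R\subseteq S^\omega$, we have $R\models\varphi$ iff there is an annotation that no $\rho\in R$ refutes.*

*Proof.* Truth always refers to $R$.

($\Rightarrow$) Let the system announce exactly what it knows. That is, for $h\in\mathcal O^{i+1}$ put
$$\kappa(h)=\{\gamma\in\Gamma\mid R,\rho,i\models\gamma\text{ for all }\rho\in R\text{ with }h_{i+1}(\rho)=h\}.$$
For $\rho\in R$ and $\gamma\in\Gamma$, we then have $\gamma\in A_i(\rho)$ iff $K\gamma$ is true at $(\rho,i)$. Every promised formula is true where it is promised, because $R\models\varphi$ and $K\gamma$ implies $\gamma$.

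Let $\rho\in R$, and let $X_0,X_1,\dots$ satisfy (R1) and (R2). To exclude (R3), it suffices to show that *every $\psi\in X_i$ is false at $(\rho,i)$*. We use induction on $\psi$, for all $i$ simultaneously.

- For a literal or a formula $K\gamma$, this is what the rule says.
- For $\wedge$, $\vee$ and $\bigcirc$, apply the induction hypothesis to the subformulas given by the rule.
- Suppose that $\psi=\beta\,\mathcal U\,\gamma\in X_i$ is true at $i$. Then $\gamma$ is true at some $j\ge i$, and $\beta$ is true at $i,\dots,j-1$. By induction, $\beta$ lies in none of $X_i,\dots,X_{j-1}$. The rule therefore carries $\psi$ to $X_j$ and gives $\gamma\in X_j$. This contradicts the induction hypothesis.
- Suppose that $\psi=\Box\gamma\in X_i$ is true at $i$. By induction, $\gamma\notin X_j$ for all $j\ge i$. The rule therefore keeps $\psi$ in all these types, and none of them settles it. This contradicts (R2).

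($\Leftarrow$) Suppose that $R\not\models\varphi$, and let $\kappa$ be any annotation. We find a sequence in $R$ that refutes it. Call $(\rho,i,\theta)$ a *broken promise* if $\rho\in R$ and $\theta$ is promised but false at $(\rho,i)$. There is one with $\theta=\varphi$. Choose a broken promise $(\rho,i,\theta)$ for which the depth $d$ of $\theta$ is least, and put
$$X_j=\{\psi\in\Phi\mid\psi\text{ has depth at most }d\text{ and is false at }(\rho,j)\}.$$
These sets are types, since $\Box\gamma$ has the same depth as $\gamma$ and is false wherever $\gamma$ is. Condition (R3) holds because $\theta\in X_i$. Condition (R2) holds because $\Box\gamma\in X_j$ implies $\gamma\in X_l$ for some $l\ge j$.

In (R1), all rules except the one for $K$ follow from the semantics of the operators, as passing to a subformula does not increase depth. So let $K\gamma\in X_j$. Then $\gamma$ is false at $(\rho',j)$ for some $\rho'\in R$ with $\rho'\sim_j\rho$. Since $\gamma$ has depth less than $d$, the triple $(\rho',j,\gamma)$ is not a broken promise. Hence $\gamma\notin A_j(\rho')=A_j(\rho)$, as the rule requires. $\square$

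**Tree automaton construction.** Let $\Sigma_1'=\Sigma_1\times(2^\Gamma)^{\mathcal O}$. We identify a pair $(\lambda,\kappa)$ of a strategy and an annotation with the $\Sigma_1'$-labelled $\mathcal O$-tree
$$t(h)=\bigl(\lambda(h),\ o\mapsto\kappa(ho)\bigr).$$
Every such tree comes from exactly one pair, and its *projection on $\Sigma_1$* is $\lambda$.

Let $\Box\gamma_1,\dots,\Box\gamma_m$ be the $\Box$-formulas in $\Phi$, where $m\ge0$. The automaton $\mathcal T_\varphi$ has an initial state $q_0$ and states $(s,X,c)$, where $s\in S$, $X$ is a type and $c\in\{0,\dots,m+1\}$. The final states are those with $c=m+1$.

The state $(s,X,c)$ has successors only in the direction $\mathrm o(s)$. On a letter $(a,f)$, put $A=f(\mathrm o(s))$. The successors are all $(s',X',c')$ such that $s\xrightarrow{a}s'$, the tuple $(s,A,X,X')$ is consistent, and
$$c'=\begin{cases}
1&\text{if }c=0\text{ and }X\cap A\ne\emptyset,\\
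c+1&\text{if }1\le c\le m\text{ and }X\text{ settles }\Box\gamma_c,\\
1&\text{if }c=m+1,\\
c&\text{otherwise.}
\end{cases}$$
A *start triple* is a state $(s,X,c)$ with $s\in S_0$, where $c=1$ if $\varphi\in X$ and $c=0$ otherwise. For each letter and direction, the successors of $q_0$ are those of all the start triples together.

**Lemma 2.** *$\mathcal T_\varphi$ accepts $(\lambda,\kappa)$ iff no $\rho\in\mathrm{exec}(\mathcal M,\lambda)$ refutes $\kappa$.*

*Proof.* By the definition of $q_0$, we may regard paths as beginning in an arbitrary start triple. Consider a path with states $(s_i,X_i,c_i)$, and put $\rho=s_0s_1\dots$. At step $i$ it is at the node $h_i(\rho)$, where it reads $a=\lambda(h_i(\rho))$ and $A=A_i(\rho)$. So the paths correspond exactly to the executions $\rho$ of $\lambda$ together with types satisfying (R1). The counter is determined by these data.

The counter is eventually nonzero iff (R3) holds. From then on it moves cyclically through $1,\dots,m+1$, waiting at each $c\le m$ until $\Box\gamma_c$ is settled. Hence the path is rejecting iff both (R3) and (R2) hold. $\square$

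**Theorem 1.** *For every environment model $\mathcal M$ and every $\mathrm{KLTL}^+$ formula $\varphi$, one can construct a UCT $\mathcal T_\varphi$ over $\Sigma_1'$, with at most $4|S|2^{|\varphi|}+1$ states, such that the projection of $\mathcal L(\mathcal T_\varphi)$ on $\Sigma_1$ is exactly the set of strategies realizing $\varphi$ in $\mathcal M$.*

*Proof.* Apply Lemma 1 to $R=\mathrm{exec}(\mathcal M,\lambda)$, and then Lemma 2. This shows that $\lambda$ realizes $\varphi$ iff $(\lambda,\kappa)\in\mathcal L(\mathcal T_\varphi)$ for some $\kappa$.

It remains to count states. The $m$ pairs $\{\gamma_c,\Box\gamma_c\}$ are the edges of a disjoint union of paths on the vertex set $\Phi$, so at least $m/2$ of them are pairwise disjoint. On each such pair, the definition of a type excludes one of the four subsets. There are thus at most $(3/4)^{m/2}2^{|\varphi|}$ types. Finally, $(m+2)(3/4)^{m/2}$ is largest at $m=5$, where it is less than $4$. $\square$

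The synthesis procedure now follows from the Safraless emptiness test of Kupferman and Vardi [7]. That test decides whether a UCT is empty in time polynomial in $|\Sigma|$ and exponential in a polynomial of $|Q|+|D|$. If the language is nonempty, it returns a finite Moore machine generating an accepted tree. We apply it to $\mathcal T_\varphi$, whose alphabet has $|\Sigma_1|2^{|\Gamma||\mathcal O|}$ letters, and erase the announcements from the output of the machine.

**Corollary 1.** *A $\mathrm{KLTL}^+$ formula $\varphi$ is realizable in $\mathcal M$ iff $\mathcal L(\mathcal T_\varphi)\neq\emptyset$. One can decide this, and compute a finite-memory realizing strategy if the answer is positive, in time exponential in a polynomial of $|\mathcal M|\,2^{|\varphi|}$.*

## 5 Necessity of the Auxiliary Labels

If $\varphi$ is an LTL formula, then $\Gamma=\emptyset$ and $\Sigma_1'$ is a copy of $\Sigma_1$. In that case $\mathcal T_\varphi$ itself accepts exactly the realizing strategies. With knowledge operators this is impossible in general.

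**Proposition 1.** *In the model of Example 1, the set of strategies realizing $\varphi_{\rm ex}$ is not the language of a UCT over $\Sigma_1$, nor a finite union of such languages.*

*Proof.* For $k\ge2$, define $\lambda_k$ by $\lambda_k(v)=1$ iff $|v|=k$. By Example 1, every $\lambda_k$ realizes $\varphi_{\rm ex}$. Suppose that the realizing strategies form a finite union of UCT languages. Then one of these automata accepts both $\lambda_k$ and $\lambda_l$, for some $2\le k<l$.

Let $\mu$ agree with $\lambda_k$ on the nodes with prefix $0^k$, and with $\lambda_l$ elsewhere. Since $\lambda_k$ and $\lambda_l$ agree on nodes of length less than $k$, each branch of $\mu$ is labelled entirely as in $\lambda_k$ or entirely as in $\lambda_l$. A path of the automaton reads only one branch, so no path on $\mu$ is rejecting. Thus $\mu$ is accepted. But $\mu(0^{k-1}0)=1$ and $\mu(0^{k-1}1)=0$, so $\mu$ does not realize $\varphi_{\rm ex}$. $\square$

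Allowing several initial states, as in [2], makes no difference. Read existentially, they give a finite union. Read universally, they can be merged into one, as we did with the start triples.

## 6 Conclusion

The Safraless reduction for $\mathrm{KLTL}^+$ needs little beyond the LTL tableau: a rule that reads $K\gamma$ from the system's announcement, and a test that no promised formula is marked false. The resulting automaton is linear in the number of environment states and describes all realizing strategies up to auxiliary labels, which cannot be dispensed with in general.

Positivity is what makes these two additions sufficient. The automaton ensures that everything announced is known, but never that everything known is announced. Negated knowledge would need the second guarantee as well, and our proof does not cover it.

## A The Other Timing Convention

We have followed the definition of $\mathrm{exec}(\mathcal M,\lambda)$ in [2, Section 2]. The automata in [2, Sections 4 and 5] instead branch on the observation of the *next* state, so that the action at step $i$ is $\lambda(\mathrm o(s_1)\cdots\mathrm o(s_i))$. Our results hold under this convention too, with an extra factor $|\mathcal O|$ in the number of states.

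Lemma 1 concerns an arbitrary set $R$ and is unchanged. Identify $(\lambda,\kappa)$ with the tree $t(v)=(\lambda(v),\ o\mapsto\kappa(ov))$, which is again a bijective encoding. Modify $\mathcal T_\varphi$ as follows.

- Each triple gets a further component $e\in\mathcal O$. It equals $\mathrm o(s)$ in a start triple and never changes.
- On a letter $(a,f)$, the announcement is $A=f(e)$.
- A successor with environment state $s'$ is sent in the direction $\mathrm o(s')$ instead of $\mathrm o(s)$.

At step $i$, a path is now at the node $\mathrm o(s_1)\cdots\mathrm o(s_i)$. There it reads the action of step $i$ and the set $f(e)=\kappa(\mathrm o(s_0)\cdots\mathrm o(s_i))=A_i(\rho)$. The rest of the proof of Lemma 2 is unchanged. Theorem 1 follows with at most $4|S||\mathcal O|2^{|\varphi|}+1$ states, and so does Corollary 1. Since $|\mathcal O|\le|S|$, this is still within the bound $O(2^{|S|+|\varphi|})$ of [2].

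If all initial states have the same observation, then $e$ is constant and only $f(e)$ is ever read. The extra factor disappears, and the alphabet reduces to $\Sigma_1\times2^\Gamma$, the extended actions of [2].

For Proposition 1, replace ${\bigcirc}^3$ by ${\bigcirc}^2$ in $\varphi_{\rm ex}$. Now ${\bigcirc}^2p$ holds at position $i$ iff $\lambda(x_1\cdots x_{i+1})=1$. The realizing strategies are therefore those with $\lambda(u0)=\lambda(u1)$ for every word $u$, and the same proof applies.
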